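# THE EXACT WORST-CASE LOW-NOISE LOSS FROM WITHHOLDING ENCODER SIDE INFORMATION FOR LOW-RANK GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much can be lost when a signal is reconstructed from $m$ noisy linear measurements and side information reaches the decoder but not the encoder that designs the projection kernel. The signal and the side information follow a real joint Gaussian mixture model (GMM) with $K\ge2$ classes, and $r\ge1$ is the largest rank of a class covariance of the signal given the side information. For $m\ge r$, the worst-case low-noise ratio of the two optimal mean-squared errors is exactly $K$ if $m\ge r+3$, and infinite otherwise. If the side information reveals the class and $m\ge r+2$, the ratio is at most $K$ in the low-noise limit and at most $6K+2$ at every noise level. These bounds do not depend on the dimensions or the ranks. They rest on a sharp analogue of the strong polarization inequality for real subspaces, which uses two spare measurements and holds at every local maximum of a log-determinant design criterion.

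*Index Terms*— Kernel design, side information, Gaussian mixture models, minimum mean-squared error, polarization inequalities.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from a small number of linear projections [1], [2]. When the structure is described by a GMM, the projection kernel can be matched to the source. This is usually done by numerically optimizing a nonconvex criterion such as the mutual information [3], [4].

Often a second, correlated signal is available as *side information*. The decoder can use it through computation alone. The encoder can use it only if the sensor is reconfigured for each signal, so it matters how much such reconfiguration can gain.

For GMMs, the number of measurements needed for the minimum mean-squared error (MMSE) to vanish with the noise is known to within one, both without side information [5] and with it [6]. The design of the kernel that acquires the side information is studied in [7]. Closest to this work, Chen, Renna and Rodrigues [8] showed that $m\ge r$ is necessary and $m>r$ is sufficient, whether or not the encoder sees the side information. Their experiments also suggested that design gains much, while informing the encoder gains little. Threshold results cannot settle this, since they leave the ratio of the errors uncontrolled.

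In source coding, the corresponding issue is resolved by Zamir's universal half-bit bound on the Wyner–Ziv rate loss [9]. We address its counterpart for linear measurements:

- *By what factor can the optimal MMSE grow when the side information is withheld from the encoder, with the number of measurements and the sensing energy unchanged?*

We answer this exactly in the low-noise limit for every $m\ge r\ge1$. The worst-case factor is the number of classes if $m\ge r+3$. Otherwise it is unbounded, even for two classes. When the side information reveals the class, we also give bounds for fewer measurements and for finite noise.

The main difficulty is to find one kernel that is well conditioned on $K$ arbitrary subspaces, with hardly more rows than a single subspace needs. The usual tool, Gaussian randomization as in [10], loses an extra factor $m/(m-r-1)$. This factor grows with $r$ when $m-r$ is fixed.

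For lines, sharp results follow from Ball's complex plank theorem [11] and from the strong polarization inequality. The latter was recently proved by Martínez and Ortega-Moreno [12], and with weights by Galicer, Ortega-Moreno and Pinasco [13]. Quantitative common complements of higher-dimensional subspaces are studied in [14]. Theorem 2 below gives the sharp bound for real subspaces of all dimensions, provided there are two spare rows.

Its proof averages a second-order optimality condition over random directions. This device is known from low-rank semidefinite programming, notably from McRae and Boumal [15], who meet the threshold $r+2$ in a synchronization problem. For fewer spare rows, we adapt the maximum-principle argument of [11], [16] and the trigonometric polynomials of [17], [18].

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\preceq$ denotes the positive semidefinite order, and logarithms are natural.

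## II. MODEL

We use the model of [8]. The decoder observes side information $x_2\in\mathbb R^{n_2}$ and
$$y=\Phi x_1+w,\qquad w\sim\mathcal N(0,\sigma^2I_m),\tag{1}$$
where $x_1\in\mathbb R^n$ and the noise is independent of the source. A kernel $\Phi\in\mathbb R^{m\times n}$ is *admissible* if $\|\Phi\|^2\le m$.

The class label $C$, which stands for the pair of labels in [8], equals $k\in\{1,\dots,K\}$ with probability $p_k>0$. Given $C$, the pair $(x_1,x_2)$ is Gaussian, possibly degenerate. Hence, given $C=k$ and $x_2$,
$$x_1\sim\mathcal N\big(\mu_k(x_2),\,U_k\Lambda_kU_k^{\mathrm T}\big).$$
Here $\mu_k$ is affine, $U_k\in\mathbb R^{n\times r_k}$ has orthonormal columns, and $\Lambda_k$ is diagonal and positive definite. The rank $r_k$ is the rank of the joint class covariance minus that of the class covariance of $x_2$ [8].

We put $r=\max_kr_k$ and assume $m\ge r\ge1$. For $m<r$ the MMSE cannot vanish with the noise [8].

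Let $\mathrm{MMSE}_{\rm d}(\sigma^2)$ be the infimum of $\mathbb E\|x_1-\mathbb E[x_1|y,x_2]\|^2$ over admissible kernels. Let $\mathrm{MMSE}_{\rm ed}(\sigma^2)$ be the infimum when the admissible kernel may depend on $x_2$. The *low-noise loss* is
$$\mathcal L=\limsup_{\sigma\to0}\frac{\mathrm{MMSE}_{\rm d}(\sigma^2)}{\mathrm{MMSE}_{\rm ed}(\sigma^2)}.$$

The side information is *class-revealing* if $C$ is almost surely a function of $x_2$. This holds when the class-conditional laws of $x_2$ have pairwise distinct affine supports, because they are then mutually singular.

Write $Q_k=U_k^{\mathrm T}\Phi^{\mathrm T}\Phi U_k$. A decoder that knows $C=k$ incurs the error
$$D_k(\Phi)=\operatorname{tr}\big(\Lambda_k^{-1}+Q_k/\sigma^2\big)^{-1}.$$
Let $D_k^\star$ be its minimum over admissible kernels. Classes with $r_k=0$ have $D_k=0$ and are left out of all design criteria. We have
$$\frac{r_k^2}{\operatorname{tr}\Lambda_k^{-1}+\operatorname{tr}Q_k/\sigma^2}\le D_k(\Phi)\le\sigma^2\operatorname{tr}Q_k^{-1}.\tag{2}$$
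Revealing $C$ can only help the decoder, and $\operatorname{tr}Q_k\le m$. Therefore, for every GMM,
$$\mathrm{MMSE}_{\rm ed}\ge\sum_kp_kD_k^\star,\qquad \liminf_{\sigma\to0}\frac{\mathrm{MMSE}_{\rm ed}}{\sigma^2}\ge\frac1m\sum_kp_kr_k^2.\tag{3}$$
For class-revealing side information, the error of a fixed kernel is exactly $\sum_kp_kD_k(\Phi)$.

## III. WORST-CASE LOSS ANALYSIS

Define the effective number of classes
$$K_{\rm eff}=\frac{\big(\sum_k\sqrt{p_k}\,r_k\big)^2}{\sum_kp_kr_k^2}\le K.$$
It equals $K$ for equiprobable classes of equal rank. For equal ranks, $\log K_{\rm eff}$ is the Rényi entropy of order $1/2$ of the label.

**Theorem 1:** Consider the model (1) with $m\ge r\ge1$.

(i) If $m\ge r+3$, every joint GMM satisfies $\mathcal L\le K_{\rm eff}$. For every choice of the $p_k$ and $r_k$, some GMM attains equality.

(ii) If $r\le m\le r+2$, the supremum of $\mathcal L$ over two-class GMMs with $r_1=r_2=r$ is infinite.

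Consequently, for $K\ge2$, the supremum of $\mathcal L$ over GMMs of any dimension, with at most $K$ classes and largest conditional rank $r$, is
$$\sup\mathcal L=\begin{cases}K,& m\ge r+3,\\ \infty,& r\le m\le r+2.\end{cases}$$

*Proof:* See Appendix D. ∎

With three spare measurements, a reconfigurable sensor thus gains at most $10\log_{10}K$ dB at low noise. With fewer, no such guarantee exists for general GMMs.

The upper bound comes from the design criterion
$$F(\Phi)=\sum_k\theta_k\log\det(A_k+Q_k)-\|\Phi\|^2,\tag{4}$$
with $\theta_k>0$ and $A_k\succeq0$. It is defined where all $A_k+Q_k$ are positive definite. A *second-order stationary point* is a point with zero gradient and negative semidefinite Hessian. Every local maximum is such a point.

**Theorem 2:** Let $U_k\in\mathbb R^{n\times r_k}$ have $r_k\ge1$ orthonormal columns, let $r=\max_kr_k$, and let $\theta_k>0$.

(i) If $m\ge r+2$, then (4) with all $A_k=0$ attains its maximum, and every second-order stationary point satisfies
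$$\|\Phi\|^2=\sum_k\theta_kr_k,\qquad \operatorname{tr}Q_k^{-1}\le\frac{r_k}{\theta_k}\quad\text{for all }k.\tag{5}$$

(ii) If $m=r+1$, some $\Phi$ satisfies $\|\Phi\|^2\le\sum_k\theta_kr_k$ and $\operatorname{tr}Q_k^{-1}\le4r_k/\theta_k$ for all $k$.

*Proof:* See Appendices A and B. ∎

Part (i) is sharp. The bound on $\operatorname{tr}Q_k^{-1}$ forces $\operatorname{tr}Q_k\ge\theta_kr_k$, and mutually orthogonal subspaces have $\sum_k\operatorname{tr}Q_k\le\|\Phi\|^2$. Orthogonal subspaces are therefore the hardest to sense jointly.

Summing (5) gives $\sum_k\theta_k^2\operatorname{tr}Q_k^{-1}\le\|\Phi\|^2=\sum_k\theta_kr_k$. For $m=r=1$, the existence of such a $\Phi$ is the weighted strong polarization inequality [13]. Theorem 2 does not contain that result, since it uses spare rows. It does cover all ranks, bound each term separately, and require only a local optimum.

Fewer measurements suffice when the decoder does not have to infer the class from $y$.

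**Theorem 3:** If the side information is class-revealing, then
$$\mathcal L\le\begin{cases}K_{\rm eff},& m\ge r+2,\\ 4K_{\rm eff},& m=r+1,\\ 146\,K\log(2eK),& m=r_1=\dots=r_K.\end{cases}$$
For all $p_k$, $r_k$ and $m\ge r$, some GMM with class-revealing side information has $\mathcal L\ge K_{\rm eff}$.

*Proof:* See Appendix C. ∎

Finally, take $A_k=\sigma^2\Lambda_k^{-1}$. Up to a constant, (4) becomes $2\sum_k\theta_kI(x_1;y\,|\,x_2,C=k)-\|\Phi\|^2$. This is a class-conditional version of the mutual information criterion of [3].

**Theorem 4:** Let the side information be class-revealing, let $m\ge r+2$, and let $\sigma>0$ be arbitrary. In (4), take
$$A_k=\sigma^2\Lambda_k^{-1},\qquad\theta_k=\frac1K\sqrt{\frac{m\sigma^2}{2D_k^\star}}.$$
Then every second-order stationary point $\Phi$ is admissible and satisfies $D_k(\Phi)\le(6K+2)D_k^\star$ for all $k$. In particular,
$$\mathrm{MMSE}_{\rm d}(\sigma^2)\le(6K+2)\,\mathrm{MMSE}_{\rm ed}(\sigma^2).$$

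*Proof:* See Appendix E. ∎

## IV. NUMERICAL EXAMPLES

Consider class-revealing side information, equal ranks and $m\ge r+2$. We compare the low-noise values of $\mathrm{MMSE}/\sigma^2$ for three kernels.

- A random kernel with independent $\mathcal N(0,1/n)$ entries gives $nr/(m-r-1)$ on average. This follows from monotone convergence and the mean of an inverse Wishart matrix.
- A fixed designed kernel gives at most $Kr^2/m$, by Theorem 2.
- An informed encoder gives $r^2/m$.

The table evaluates these formulas in dB. No simulation is involved.

| $n$ | $r$ | $m$ | $K$ | Random | Designed, decoder only | Designed, encoder and decoder |
|---|---|---|---|---|---|---|
| 10 | 2 | 4 | 4 | 13.0 | ≤ 6.0 | 0.0 |
| 64 | 13 | 15 | 20 | 29.2 | ≤ 23.5 | 10.5 |
| 1024 | 62 | 64 | 4 | 48.0 | ≤ 23.8 | 17.8 |

In this setting the gain from design grows linearly with $n$, while the further gain from informing the encoder never exceeds $K$. This agrees qualitatively with the experiments in [8].

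## V. CONCLUSIONS

We determined the worst-case low-noise value of encoder side information for joint GMMs with $K\ge2$ classes and $m\ge r\ge1$. It is a factor $K$ when $m\ge r+3$, and it is unbounded otherwise. For class-revealing side information and $m\ge r+2$, every local optimum of a suitably weighted mutual information criterion is within a factor $6K+2$ of the informed encoder, at any noise level.

For class-revealing side information, we have not determined the best constants when $m\in\{r,r+1\}$ or when the noise is finite. The regime $m<r$, where the MMSE has a floor, is not treated.

## APPENDIX

### A. Second-order stationary points

**Lemma 1:** Let $1\le r_k\le m-2$ for all $k$. Then (4) attains its maximum. At a second-order stationary point, put $R_k=(A_k+Q_k)^{-1}$ and $\delta_k=\operatorname{tr}(R_kQ_k)$. Then, for all $k$,
$$\|\Phi\|^2=\sum_l\theta_l\delta_l,\tag{6}$$
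$$\theta_k\operatorname{tr}(R_k^2Q_k)\le\delta_k,\tag{7}$$
$$\theta_k(m-\delta_k-1)\,\lambda_{\max}(R_k)\le m.\tag{8}$$

*Proof:* The domain contains every generic $\Phi$, and $F\to-\infty$ at its boundary and at infinity. Hence the maximum is attained. Differentiating $F(t\Phi)$ at $t=1$ gives (6).

Let $S_k=\Phi U_k$ and $P_k=I_m-S_kR_kS_k^{\mathrm T}$. We drop the index when treating a single class. Since $Q\preceq R^{-1}$,
$$0\preceq P\preceq I,\qquad RQR\preceq R,\qquad\operatorname{tr}P=m-\delta\ge2.$$
The coefficient of $t^2$ in $\log\det\big(A+(S+tX)^{\mathrm T}(S+tX)\big)$ is
$$\begin{aligned}q(X)&=\operatorname{tr}(RX^{\mathrm T}X)-\tfrac12\operatorname{tr}\big[(R(S^{\mathrm T}X+X^{\mathrm T}S))^2\big]\\&=\operatorname{tr}(RX^{\mathrm T}PX)-\operatorname{tr}\big[(XRS^{\mathrm T})^2\big].\end{aligned}$$
The Hessian condition therefore reads
$$\sum_k\theta_kq_k(HU_k)\le\|H\|^2\qquad\text{for all }H\in\mathbb R^{m\times n}.\tag{9}$$

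Let $\Omega$ be a skew-symmetric $m\times m$ matrix with independent standard normal entries above the diagonal. For every $m\times m$ matrix $Y$, an entrywise computation gives
$$\mathbb E[\Omega^{\mathrm T}Y\Omega]=(\operatorname{tr}Y)I-Y^{\mathrm T}.$$
For a fixed matrix $B$ of the same size as $S$, put $N=BRB^{\mathrm T}$ and $M=BRS^{\mathrm T}$. Using $\Omega^{\mathrm T}=-\Omega$, we obtain
$$\mathbb E\,q(\Omega B)=(m-\delta)\operatorname{tr}N-\operatorname{tr}(PN)+(\operatorname{tr}M)^2-\|M\|^2.\tag{10}$$
Both $\operatorname{tr}(PN)$ and $\|M\|^2=\operatorname{tr}(BRQRB^{\mathrm T})$ are at most $\operatorname{tr}N$. Since $m-\delta\ge2$, the quantity (10) is nonnegative for every class and every $B$.

Fix a class $l$ and take $H=\Omega S_lR_lU_l^{\mathrm T}$ in (9). After averaging, the terms with $k\ne l$ are nonnegative and can be discarded. For class $l$ we have $B=SR$. Put $T=\operatorname{tr}(R^2Q)$. Then $\mathbb E\|H\|^2=(m-1)T$, and (10) becomes
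$$(m-\delta-1)\operatorname{tr}(R^3Q)+T^2+\big[\operatorname{tr}(R^3QRQ)-\operatorname{tr}(R^2QR^2Q)\big].$$
In an eigenbasis of $R$, with eigenvalues $\rho_i$, the bracket equals
$$\tfrac12\sum_{i,j}Q_{ij}^2\,\rho_i\rho_j(\rho_i-\rho_j)^2\ge0.$$
In the same basis, the Cauchy–Schwarz inequality gives $T^2\le\delta\operatorname{tr}(R^3Q)$. If $T=0$, then (7) is trivial. Otherwise $\delta>0$ and
$$\theta_l\Big(\frac{m-\delta-1}{\delta}+1\Big)T^2\le(m-1)T,$$
which is (7).

For (8), take $H=v(U_lz)^{\mathrm T}$, with $v\sim\mathcal N(0,I_m)$ and $z$ a unit top eigenvector of $R_l$. With $c=U_k^{\mathrm T}U_lz$,
$$\mathbb E\,q_k(vc^{\mathrm T})=(m-\delta_k)c^{\mathrm T}R_kc-c^{\mathrm T}R_kQ_kR_kc\ge(m-\delta_k-1)c^{\mathrm T}R_kc\ge0.$$
Keeping only the term $k=l$ in (9), and using $\mathbb E\|H\|^2=m$, gives (8). ∎

### B. Proof of Theorem 2

Part (i) is Lemma 1 with $A_k=0$, since then $\delta_k=r_k$ and $R_k^2Q_k=Q_k^{-1}$.

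For part (ii), put $j_k=m-r_k+1\ge2$, and call class $k$ *large* if $m>4j_k$. A large class has $r_k>3m/4$. Let $\Pi_k$ be the product of the $r_k-1$ largest eigenvalues of $Q_k$. Set $\beta_k=\theta_k/2$ for large classes and $\beta_k=\theta_k$ otherwise. Let $\Phi$ be a global maximizer of
$$G(\Phi)=\sum_k\beta_k\log\det Q_k+\sum_{k\text{ large}}\beta_k\log\Pi_k-\|\Phi\|^2,$$
which exists as in Lemma 1. Differentiating $G(t\Phi)$ at $t=1$ gives $\|\Phi\|^2\le\sum_k\theta_kr_k$.

*Step 1: subharmonicity.* Fix $z\in\mathbb R^n$ and put $\Phi_v=\Phi+vz^{\mathrm T}$. We claim that every logarithmic term of $G(\Phi_v)$ is subharmonic in $v\in\mathbb R^m$.

Consider a subspace of dimension $d\le m-1$, with an orthonormal basis $u_1,\dots,u_d$ chosen so that $u_i\perp z$ for $i<d$. The Gram determinant of $\Phi_vu_1,\dots,\Phi_vu_d$ is a constant times
$$\|P(\Phi u_d+(z^{\mathrm T}u_d)v)\|^2,$$
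where $P$ projects onto the orthogonal complement of $\Phi u_1,\dots,\Phi u_{d-1}$. The rank of $P$ is at least two, and $\log\|\cdot\|$ is subharmonic in dimensions two and higher. So the logarithm of this determinant is subharmonic or identically $-\infty$.

The function $\log\Pi_k$ is the maximum of such logarithms over the $(r_k-1)$-dimensional subspaces of the range of $U_k$. It is upper semicontinuous, so it is subharmonic too.

*Step 2: the smallest eigenvalue.* Fix a class, and write $d,j,\beta,\theta$ for its parameters $r_k,j_k,\beta_k,\theta_k$. Choose its basis $u_1,\dots,u_d$ so that $Q$ is diagonal, with entries $\xi_1\ge\dots\ge\xi_d>0$. Take $z=u_d$ and $s=\Phi z$, and put $t(v)=\|P(s+v)\|^2$ with $P$ as in Step 1. Then $P$ has rank $j$, $t(0)=\xi_d$, and
$$G(\Phi_v)=f(v)+\Big[\beta\log t(v)-\frac mjt(v)\Big].$$
Here $f$ is the sum of a constant, the remaining logarithmic terms, and the harmonic function $\frac mjt(v)-\|s+v\|^2$. Thus $f$ is subharmonic. It tends to $-\infty$ as $\|v\|\to\infty$ within the cylinder $\{t(v)\le j\beta/m\}$.

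Suppose $t(0)<j\beta/m$. The maximum principle gives a point $v$ with $t(v)=j\beta/m$ and $f(v)\ge f(0)$. The bracket has its unique maximum at $t=j\beta/m$, so $G(\Phi_v)>G(\Phi)$, a contradiction. Hence
$$\xi_d\ge j\beta/m.$$
If the class is not large, this gives $\xi_d\ge\theta/4$, and so $\operatorname{tr}Q^{-1}\le4d/\theta$.

*Step 3: large classes.* Put $e_i=\Phi u_i/\sqrt{\xi_i}$. Compress $\Phi_vUU^{\mathrm T}\Phi_v^{\mathrm T}$ to the span of $e_1,\dots,e_{d-1}$. Eigenvalue interlacing gives
$$\Pi(\Phi_v)\ge\Pi(\Phi)\Big(1+\sum_{i<d}\frac{(e_i^{\mathrm T}v)^2}{\xi_i}\Big).$$
Average the inequality $G(\Phi_v)\le G(\Phi)$ over the sphere $\|v\|=\epsilon$. By Step 1, the other logarithmic terms do not decrease on average. The energy increases on average by $\epsilon^2$. Letting $\epsilon\to0$ gives $\beta\sum_{i<d}\xi_i^{-1}\le m$. Together with Step 2,
$$\operatorname{tr}Q^{-1}\le\frac m\beta\Big(1+\frac1j\Big)\le\frac{3m}\theta\le\frac{4d}\theta.\qquad∎$$

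### C. Proof of Theorem 3

*The cases $m>r$.* Choose $\theta_k=m\sqrt{p_k}/\sum_l\sqrt{p_l}\,r_l$, so that $\sum_k\theta_kr_k=m$. For $m\ge r+2$, Theorem 2 gives an admissible kernel with
$$\sum_kp_k\operatorname{tr}Q_k^{-1}\le\frac1m\Big(\sum_k\sqrt{p_k}\,r_k\Big)^2.\tag{11}$$
For $m=r+1$ the same holds with an extra factor 4. Now apply (2) and (3).

*The case $m=r_1=\dots=r_K$.* Form a list in which class $k$ appears $\lceil Kp_k\rceil$ times, and index it by $i=1,\dots,J$. Then $J\le2K$. Let $\Phi$ maximize $\prod_i|\det(\Phi U_i)|$ subject to $\Phi\Phi^{\mathrm T}=I_m$. The maximum is positive.

Put $Z_i=U_i(\Phi U_i)^{-1}$, so that $\Phi Z_i=I_m$ and $\|Z_i\|^2=\operatorname{tr}Q_i^{-1}$. Fix a unit vector $a\in\mathbb R^m$, and write $Z_ia=\Phi^{\mathrm T}a+g_i$ with $g_i\in\ker\Phi$. For a unit vector $h\in\ker\Phi$, the kernel
$$\Phi_t=\Phi+a\big((\cos t-1)\Phi^{\mathrm T}a+(\sin t)h\big)^{\mathrm T}$$
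has orthonormal rows, and
$$\frac{\det(\Phi_tU_i)}{\det(\Phi U_i)}=\det(\Phi_tZ_i)=\cos t+(h^{\mathrm T}g_i)\sin t.$$
The product of these factors is a trigonometric polynomial of degree at most $J$, with modulus at most 1 on the real line. By the maximum modulus principle, its modulus at $t=\mathrm i\tau$, $\tau>0$, is at most $e^{J\tau}$. For real $c$ we have $|\cosh\tau+\mathrm ic\sinh\tau|^2\ge1+c^2\tau^2$. Absorbing $\tau$ into $h$ gives
$$\sum_{i=1}^J\log\big(1+(h^{\mathrm T}g_i)^2\big)\le2J\|h\|\qquad\text{for all }h\in\ker\Phi.\tag{12}$$

Order the vectors so that $\|g_1\|\ge\|g_2\|\ge\cdots$. If $g_l\ne0$, take $h=\zeta/\|g_l\|$, with $\zeta$ standard Gaussian in the span of $g_1,\dots,g_l$. Each $h^{\mathrm T}g_i$ with $i\le l$ is then a centered Gaussian of variance at least 1. For a standard normal $\chi$,
$$\mathbb E\log(1+\chi^2)\ge(\log2)\,\mathbb E\min\{\chi^2,1\}=(\log2)\big(1-\sqrt{2/(\pi e)}\big)>\tfrac13.$$
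Averaging (12) gives $l/3\le2J\sqrt l/\|g_l\|$, that is, $\|g_l\|^2\le36J^2/l$. Therefore
$$\sum_i\|Z_ia\|^2\le J+36J^2\log(eJ).$$
Sum this over an orthonormal basis of vectors $a$, and use $p_k\le\lceil Kp_k\rceil/K$:
$$\sum_kp_k\operatorname{tr}Q_k^{-1}\le m\big(2+144K\log(2eK)\big).$$
The bound on $\mathcal L$ follows from (2) and (3).

*The lower bound.* Take $U_k$ with mutually orthogonal ranges. Given $C=k$, let $x_1\sim\mathcal N(0,U_kU_k^{\mathrm T})$, and let $x_2$ be an independent standard normal multiple of the $k$th coordinate vector of $\mathbb R^K$. This side information is class-revealing.

Every admissible kernel has $\sum_k\operatorname{tr}Q_k\le m$. By (2) and the Cauchy–Schwarz inequality,
$$\mathrm{MMSE}_{\rm d}\ge\frac{\big(\sum_k\sqrt{p_k}\,r_k\big)^2}{\sum_kr_k+m/\sigma^2}.$$
An informed encoder can use $\sqrt{m/r_k}\,U_k^{\mathrm T}$, padded with zero rows, so $\mathrm{MMSE}_{\rm ed}\le\sigma^2\sum_kp_kr_k^2/m$. Hence $\mathcal L\ge K_{\rm eff}$. ∎

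### D. Proof of Theorem 1

*Part (i).* The example at the end of Appendix C gives the equality case once the upper bound is proved. By (3) and (11), it suffices to show that
$$\limsup_{\sigma\to0}\frac{\mathrm{MMSE}_{\rm d}}{\sigma^2}\le\sum_kp_k\operatorname{tr}Q_k(\Phi_0)^{-1}\tag{13}$$
for every admissible $\Phi_0$ with all $Q_k(\Phi_0)$ invertible. By scaling, we may assume $\|\Phi_0\|^2<m$.

Draw $\Phi$ uniformly from a ball centered at $\Phi_0$, independently of the source and the noise. Take the ball so small that its kernels are admissible and satisfy $Q_k\succeq cI$ for some $c>0$. The error of any decoder, averaged over $\Phi$, is at least $\mathrm{MMSE}_{\rm d}$.

Write $w=\sigma\zeta$ and fix $\tau>0$. Let $\mathcal A_l=\mu_l(x_2)+\operatorname{range}U_l$. Let $\hat x_l$ minimize $\|y-\Phi x\|$ over $x\in\mathcal A_l$, and call the minimum the residual of $l$. Say that $l$ is *eligible* if its residual is within $\tau\sigma$ of the smallest residual. The decoder outputs $\hat x=\hat x_l$ for an eligible $l$ of least rank, breaking ties by index.

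We first dominate the error. The true class has residual at most $\sigma\|\zeta\|$, so
$$\|\Phi(\hat x-x_1)\|\le\sigma(2\|\zeta\|+\tau).$$
Let $V_l$ be an orthonormal basis matrix of the span of $\operatorname{range}U_l$ and $\mu_l(x_2)-x_1$. This span contains $\hat x_l-x_1$. Hence
$$\frac{\|\hat x-x_1\|^2}{\sigma^2}\le(2\|\zeta\|+\tau)^2\sum_l\operatorname{tr}\big(V_l^{\mathrm T}\Phi^{\mathrm T}\Phi V_l\big)^{-1}.\tag{14}$$
Each $V_l$ is independent of $\Phi$ and has $d\le r+1\le m-2$ columns. If $\Phi$ were standard Gaussian, the trace would have the inverse Wishart mean $d/(m-d-1)\le r+1$. The density of our $\Phi$ is at most a constant times the Gaussian density. So the right side of (14), which does not depend on $\sigma$, is integrable.

We next find the pointwise limit. Almost surely, $\Phi$ is injective on the range of every $V_l$. For small enough $\sigma$, only classes with $x_1\in\mathcal A_l$ are then eligible. For these classes,
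$$\hat x_l-x_1=\sigma U_lQ_l^{-1}U_l^{\mathrm T}\Phi^{\mathrm T}\zeta,$$
which has squared norm at most $\sigma^2\|\zeta\|^2/c$.

Given $(C,x_2)$, the law of $x_1$ gives no mass to proper affine subspaces of $\mathcal A_C$. So, almost surely, $x_1\in\mathcal A_l$ implies $\mathcal A_C\subseteq\mathcal A_l$. If $\|\zeta\|\le\tau$, the true class is eligible. For small $\sigma$, the least-rank rule then selects a class with $\mathcal A_l=\mathcal A_C$. The reverse Fatou lemma gives
$$\limsup_{\sigma\to0}\frac{\mathrm{MMSE}_{\rm d}}{\sigma^2}\le\sum_kp_k\,\mathbb E\operatorname{tr}Q_k(\Phi)^{-1}+\frac1c\,\mathbb E\big[\|\zeta\|^2\mathbf 1_{\{\|\zeta\|>\tau\}}\big].$$
Letting $\tau\to\infty$ and then shrinking the ball proves (13).

*Part (ii).* Let $n_2>m$. Let $u\sim\mathcal N(0,I_r)$, $x_2\sim\mathcal N(0,I_{n_2})$ and a uniform sign $b$ be independent, and put
$$x_1=(u,\;b\,x_2).$$
This is a joint GMM with the two classes $b=\pm1$, each of conditional rank $r$.

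Let $\sigma\le1$, and let $\varepsilon$ be the MMSE of a fixed admissible kernel $[\Phi',\Phi'']$, partitioned like $x_1$. Rotate $y$ so that
$$\Phi'\Phi'^{\mathrm T}+\sigma^2I=\operatorname{diag}(\gamma_1^2,\dots,\gamma_m^2),\qquad\gamma_i=\sigma\ \text{ for }i>r.$$
Even with $b$ known, the error on $u$ is $\sum_{i\le r}\sigma^2/\gamma_i^2$. Hence $\gamma_i\ge\sigma/\sqrt\varepsilon$ for $i\le r$.

Let $f_i^{\mathrm T}$ be the rows of $\Phi''$, so that $\|f_i\|^2\le m$. Given $x_2$, the sign $b$ is observed in Gaussian noise at signal-to-noise ratio $\sum_i(f_i^{\mathrm T}x_2)^2/\gamma_i^2$. On the event
$$\mathcal E=\big\{|f_i^{\mathrm T}x_2|\le\gamma_i/\sqrt m\ \text{ for all }i\big\},$$
this ratio is at most 1, so the MMSE of $b$ is at least a positive absolute constant.

Šidák's inequality [19] states that $\mathbb P(|X_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le c_i)$ for centered jointly Gaussian variables. It bounds $\mathbb P(\mathcal E)$ below by $\prod_i\min\{1,\gamma_i\}$ times a positive constant depending only on $m$. Moreover, $\mathcal E$ depends only on a projection of $x_2$ of rank at most $m$, so $\mathbb E[\|x_2\|^2\mathbf 1_{\mathcal E}]\ge(n_2-m)\mathbb P(\mathcal E)$. The error on $bx_2$ therefore gives
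$$\varepsilon\ge c_m(n_2-m)\,\sigma^{m-r}\min\{1,\sigma/\sqrt\varepsilon\}^r,\tag{15}$$
where $c_m>0$ depends only on $m$.

Suppose $m\in\{r+1,r+2\}$. By (15), $t=\varepsilon/\sigma^2$ satisfies $t\max\{1,t^{r/2}\}\ge c_m(n_2-m)$. An informed encoder can measure $u$ and the component of $bx_2$ along $x_2$, with error at most $(r+1)\sigma^2$. Hence $\mathcal L\to\infty$ as $n_2\to\infty$.

Suppose $m=r$. Then (15) gives $\mathrm{MMSE}_{\rm d}\ge c'\sigma^{2r/(r+2)}$ for small $\sigma$, with $c'>0$. For $\alpha\in[\sigma,1]$, an informed encoder can use the admissible measurements
$$y_i=u_i+w_i\quad(i<r),\qquad y_r=\frac{\alpha u_r+b\|x_2\|}{\sqrt2}+w_r.$$
Decode with $\hat b=\operatorname{sign}y_r$, $\hat u_i=y_i$ for $i<r$, and $\hat u_r=(\sqrt2y_r-\hat b\|x_2\|)/\alpha$. A sign error requires $\|x_2\|\le|\alpha u_r+\sqrt2w_r|$, so
$$\mathbb E\big[\|x_2\|^2\mathbf 1_{\{\hat b\ne b\}}\big]=O(\alpha^{n_2+2}).$$
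The total error is thus $O(\sigma^2/\alpha^2+\alpha^{n_2})$. Choosing $\alpha=\sigma^{2/(n_2+2)}$ gives $\mathrm{MMSE}_{\rm ed}=O(\sigma^{2n_2/(n_2+2)})$. Since $n_2>r$, we obtain $\mathcal L=\infty$. ∎

### E. Proof of Theorem 4

Fix a class, and let $a_1\le\dots\le a_{r_k}$ be the diagonal entries of $A_k$. The water-filling solution [5, Theorem 4] states that, for $m\ge r_k$,
$$\mathcal D:=\frac{D_k^\star}{\sigma^2}=\sum_i\frac1{a_i+\pi_i},\qquad\pi_i=\max\{\eta-a_i,0\},$$
where $\eta$ is fixed by $\sum_i\pi_i=m$. Put $\Delta=\sqrt{2m\mathcal D}$, so that $\theta=m/(K\Delta)$. We use the notation of Lemma 1.

*Admissibility.* We have $\delta=r_k-\operatorname{tr}(AR)$ and $R_{ii}\ge1/(a_i+Q_{ii})$. With $b_i=Q_{ii}+\pi_i$, the Cauchy–Schwarz inequality gives
$$\delta\le\sum_i\frac{b_i}{a_i+b_i}\le\Big(\sum_ib_i\Big)^{1/2}\Big(\sum_i\frac1{a_i+b_i}\Big)^{1/2}\le\sqrt{(\|\Phi\|^2+m)\,\mathcal D}.$$
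Write $\|\Phi\|^2=tm$. Inserting this bound into (6) for every class gives $t\le\sqrt{(t+1)/2}$. Hence $t\le1$, and then $\delta\le\Delta$.

*Error.* Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $R$, with orthonormal eigenvectors $z_i$. Put $\phi_i=\rho_iz_i^{\mathrm T}Qz_i\in[0,1]$. Then $\sum_i\phi_i=\delta$, and (7) gives
$$\sum_i\rho_i\phi_i=\operatorname{tr}(R^2Q)\le\Delta/\theta.$$

Let $d$ be the number of indices with $a_i\le\eta/2$. Since $m\ge d\eta/2$ and $\mathcal D\ge d/\eta$, we have $d\le\Delta$. For $i>d$, the relation $R\preceq A^{-1}$ gives $\rho_i\le1/a_i\le2/(a_i+\pi_i)$. Therefore $\sum_{i>d}\rho_i\le2\mathcal D$.

Put $\nu=\sum_{i\le d}(1-\phi_i)$. Then $\nu\le d\le\Delta$ and $\nu\le r_k-\delta\le m-\delta-2$. By (8),
$$\theta\nu\rho_1\le\frac{\nu m}{m-\delta-1}=\nu+\frac{\nu(\delta+1)}{m-\delta-1}\le\nu+\frac{\nu}{\nu+1}(\Delta+1)\le2\Delta.$$
Combining the three estimates,
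$$\operatorname{tr}R\le\sum_i\rho_i\phi_i+\nu\rho_1+\sum_{i>d}\rho_i\le\frac{3\Delta}\theta+2\mathcal D=(6K+2)\mathcal D.$$
Since $D_k(\Phi)=\sigma^2\operatorname{tr}R$, this proves the bound for each class. A second-order stationary point exists by Lemma 1. Averaging over the classes and using (3) completes the proof. ∎
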